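# Complete Spike Conditions of Optimality for Free-Endpoint Problems with a Scalar State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many spikes are needed to test a piecewise continuous control in a free-endpoint problem with one pathwise state constraint. The contact set is assumed to be covered by $s$ points and $r\ge1$ intervals on which a compensating feedback exists. If finitely many spikes improve the control to first order, then $2(r+s)$ spikes suffice for a constraint of order one. For order two, with the intervals being boundary arcs, $6r+3s-2$ spikes suffice. Both numbers are exact, and no such bound exists for higher orders. For a two-sided feedback, the resulting conditions imply the minimum principle. Without feedback, for a bounded control set and under a Slater condition, $N$ spikes recover the principle up to a defect $O(N^{-k})$, where $k$ is the order of the constraint, and this exponent is sharp. The two-spike theorem of Korytowski and Szymkat is strictly strengthened.

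**Keywords:** optimal control; state constraint; spike variations; necessary optimality conditions; minimum principle

## 1. Introduction

The first-order theory of state-constrained control rests on the minimum principle with a measure multiplier [1–4] and on its nondegenerate versions [5,6]. These results are very general, but to reject a control with their help one has to exclude every measure. The alternative is to exhibit an improving variation. Proofs of the principle by spikes (needles) use packets of all sizes, as in [7] for endpoint constraints. Korytowski and Szymkat [8] showed that for a constraint of order one, pairs of spikes already give explicit inequalities, valid also for discrete control sets. They assume a scalar control, finitely many boundary arcs with a feedback control on them, no touch points, and nontangential entries and exits. They do not decide whether their inequalities exhaust the minimum principle.

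Our first purpose is to find the number of spikes that does exhaust it. Under the feedback assumption stated below, we obtain this number exactly for constraints of order one and two, and show that it is infinite for higher orders (Theorem 2). Vector controls, touch points and tangential junctions are allowed. The second purpose is to complete the explicit test of [8], which turns out to miss an inequality at the entry points (Theorem 3 and Example 1). Finally, we drop all assumptions on feedback and on the structure of the contact set. For a bounded control set and under a Slater condition, we find the sharp rate at which $N$ spikes approach the principle (Theorem 4).

Let the state obey

$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,T],\quad x(0)=x_0\in R^n, \tag{1}$$

where $f:R^n\times R^m\to R^n$ is of class $C^1$. Controls take values in an arbitrary set $U\subset R^m$. They are piecewise continuous with finite one-sided limits, right-continuous in $[0,T[$ and left-continuous at $T$. A control is *admissible* if its trajectory exists on $[0,T]$ and

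$$g(x(t))\le0,\quad t\in[0,T]. \tag{2}$$

It is *optimal* if it minimizes $Q(u)=q(x(T))$ among admissible controls, where $q$ is of class $C^1$. Gradients are denoted by $\partial$. Put

$$g_0=g,\qquad g_{j+1}(\xi,v)=\partial g_j(\xi)^{\mathsf T}f(\xi,v). \tag{3}$$

We assume that the constraint is of *order* $k\ge1$, by which we only mean that $g_0,\dots,g_{k-1}$ do not depend on $v\in R^m$ and are of class $C^2$.

Throughout, $u$ is an admissible control, $x$ is its trajectory, and $Z=\{t:g(x(t))=0\}$ is its *contact set*, assumed nonempty. A *rule* for $u$ is a function $w(t,\xi)\in R^m$, defined in a tube around the graph of $x$, such that

$$w(t,x(t))=u(t),\qquad w(t,\xi)\in U\ \text{ if } g(\xi)\le0 .$$

We require a finite set $D\ni0,T$ such that $w$ and its derivative in $\xi$ are continuous between consecutive points of $D$ and extend continuously to them. At the points of $D$, $w$ follows the one-sided convention adopted for controls. Times outside $D$ are *regular*. The rule is *two-sided* if all its values lie in $U$. The *trivial rule* $w(t,\xi)=u(t)$ always exists and is two-sided.

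A rule is of *type* $(r,s)$, with $r\ge1$ and $s\ge0$, if

(i) $Z$ is contained in the union of disjoint intervals $\theta_j=[a_j,b_j]$, $a_1<b_1<\dots<a_r<b_r$, and of $s$ further points, where these points and all $a_j,b_j$ belong to $Z\cap D$,

(ii) $\theta_j\subset Z$ for all $j$, in case $k\ge2$,

(iii) at all regular times of these intervals the *compensation condition* holds:

$$\partial_\xi\big[g_k(\xi,w(t,\xi))\big]=0\quad\text{at }\xi=x(t). \tag{4}$$

For $k=1$, one interval may contain infinitely many boundary arcs and touch points. Condition (4) can be met by a two-sided affine rule if, uniformly on the intervals, $u(t)$ is interior to $U$ and $\partial_vg_k(x(t),u(t))\neq0$. It also holds for the verifiable controls of [8], as explained in Section 5.

## 2. The Multi-Spike Control Variation and Trajectory Variation

Fix a rule $w$. Let $A(t)$ be the Jacobian matrix of $\xi\mapsto f(\xi,w(t,\xi))$ at $x(t)$, and let $\Phi(t,\tau)$ be the transition matrix of $A$. Denote

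$$\Delta f(\tau,v)=f(x(\tau),v)-f(x(\tau),u(\tau)),\qquad \alpha(\tau,v)=\partial g_{k-1}(x(\tau))^{\mathsf T}\Delta f(\tau,v).$$

A *spike* is a triple $(\tau,v,\eta)$ with a regular time $\tau$, a value $v\in U$ and a weight $\eta>0$. It is *inward*, *neutral* or *outward* according as $\alpha(\tau,v)$ is negative, zero or positive. A *packet* $S$ is a finite nonempty family of spikes $(\tau_i,v_i,\eta_i)$ with $\tau_1<\tau_2<\cdots$. We write $\alpha_i=\alpha(\tau_i,v_i)$ and $|S|=\sum\eta_i$, and define

$$\delta x(t)=\sum_{\tau_i\le t}\eta_i\Phi(t,\tau_i)\Delta f(\tau_i,v_i), \tag{5}$$

$$y_S(t)=\partial g(x(t))^{\mathsf T}\delta x(t),\qquad J(S)=\partial q(x(T))^{\mathsf T}\delta x(T). \tag{6}$$

Let $K(t,\tau,v)$ denote $y_S(t)$ for the single spike $(\tau,v,1)$. We use the convention that $t_+^0$ equals $1$ for $t\ge0$ and $0$ for $t<0$.

**Lemma 1.** *If the rule is of type $(r,s)$, then on each $\theta_j$*

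$$y_S(t)=P_0(t)+\sum_{\tau_i\in\theta_j}\eta_i\alpha_i\frac{(t-\tau_i)_+^{k-1}}{(k-1)!}, \tag{7}$$

*where $P_0$ is a polynomial of degree less than $k$, produced by the earlier spikes. For any rule, if $U$ is bounded, there is a constant $\kappa_0$ such that*

$$|K(t,\tau,v)|\le\kappa_0(t-\tau)^{k-1},\quad t\ge\tau,\ v\in U. \tag{8}$$

**Proof.** Differentiating (3) with $v=w(t,\xi)$, we get for $j\le k-1$ and regular $t$

$$\frac{d}{dt}\partial g_j(x(t))+A(t)^{\mathsf T}\partial g_j(x(t))=\partial_\xi\big[g_{j+1}(\xi,w(t,\xi))\big]_{\xi=x(t)}. \tag{9}$$

Moreover, $\partial g_j^{\mathsf T}\Delta f=0$ for $j\le k-2$. Hence $y_S^{(j)}=\partial g_j^{\mathsf T}\delta x$ for $j\le k-1$. These derivatives are continuous for $j\le k-2$, and the last one jumps by $\eta_i\alpha_i$ at $\tau_i$. Under (4) it is constant between the spikes, which gives (7). Taylor's formula at $\tau$ gives (8). □

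Put $\bar y_S(t)=\max\{y_S(t-),y_S(t)\}$, with $y_S(0-)=0$. This function is upper semicontinuous. We call $S$ *feasible* if $\bar y_S<0$ on $Z\,\cap\,]\tau_1,T]$ and, in case $\tau_1\in Z$, the first spike is inward. We call $S$ a *Slater packet* if $\bar y_S<0$ on all of $Z$. Every Slater packet is feasible.

For small $\varepsilon>0$, define a control $u^\varepsilon$ with trajectory $x^\varepsilon$ by putting $u^\varepsilon(t)=v_i$ in the *spike intervals* $[\tau_i,\tau_i+\varepsilon\eta_i[$, and $u^\varepsilon(t)=w(t,x^\varepsilon(t))$ elsewhere.

**Lemma 2.** *If $S$ is feasible, then $u^\varepsilon$ is admissible for every sufficiently small $\varepsilon>0$, and $Q(u^\varepsilon)=Q(u)+\varepsilon J(S)+o(\varepsilon)$.*

**Proof.** By differentiable dependence on initial values, $x^\varepsilon-x=\varepsilon\,\delta x+o(\varepsilon)$ uniformly outside the spike intervals. In the $i$th spike interval, $(x^\varepsilon-x)/\varepsilon$ is within $o(1)$ of the segment joining $\delta x(\tau_i-)$ and $\delta x(\tau_i)$. This gives the expansion of the cost. It remains to prove (2) for $x^\varepsilon$, since (2) also ensures that $u^\varepsilon$ takes values in $U$.

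Up to $\tau_1$ we have $x^\varepsilon=x$. Fix a small $\delta>0$. If $\tau_1\notin Z$, the constraint is inactive on $[\tau_1,\tau_1+\delta]$. If $\tau_1\in Z$, consider the difference $g_{k-1}(x^\varepsilon)-g_{k-1}(x)$. It vanishes at $\tau_1$ and has the derivative $\alpha_1+o(1)<0$ in the first spike interval. From there up to $\tau_1+\delta$ it is at most $\frac12\varepsilon\eta_1\alpha_1+o(\varepsilon)<0$. Integrating $k-1$ times, we obtain $g(x^\varepsilon)\le g(x)\le0$ on $[\tau_1,\tau_1+\delta]$.

In $[\tau_1+\delta,T]$, the contact points have a compact relative neighborhood on which $\bar y_S\le-c<0$. There $g(x^\varepsilon)\le g(x)-c\varepsilon+o(\varepsilon)<0$. Outside this neighborhood, $g(x)$ is bounded away from zero. □

## 3. The Adjoint Function and the $N$-Spike Necessary Optimality Condition

We introduce the *$N$-spike condition*

$$(C_N)\qquad J(S)\ge0\ \text{ for every feasible packet } S \text{ with at most } N \text{ spikes.}$$

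Lemma 2 immediately yields the following theorem, which needs no constraint qualification.

**Theorem 1.** *An optimal control satisfies $(C_N)$ for every $N$ and every rule.*

We next relate these conditions to multipliers. For $\lambda_0\ge0$ and a finite measure $\mu\ge0$ on $Z$, define the *adjoint function*

$$\lambda(\tau)=\lambda_0\Phi(T,\tau)^{\mathsf T}\partial q(x(T))+\int_{]\tau,T]}\Phi(t,\tau)^{\mathsf T}\partial g(x(t))\,d\mu(t). \tag{10}$$

It solves $-d\lambda=A^{\mathsf T}\lambda\,dt+\partial g(x)\,d\mu$. The *minimum condition with defect* $e\ge0$ reads

$$\lambda(\tau)^{\mathsf T}\Delta f(\tau,v)\ge-\lambda_0e\quad\text{for all regular }\tau\text{ and all }v\in U. \tag{11}$$

For the trivial rule and $e=0$, the existence of $(\lambda_0,\mu)\ne0$ satisfying (11) is the classical *minimum principle*. It is *normal* if $\lambda_0=1$.

Every two-sided rule gives the same principle. Indeed, if $\lambda$ satisfies (11) with $e=0$, then $\xi\mapsto\lambda(\tau)^{\mathsf T}f(x(\tau),w(\tau,\xi))$ has a minimum at $x(\tau)$. The feedback term in $A^{\mathsf T}\lambda$ thus vanishes, and $\lambda$ solves the adjoint equations of both rules.

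**Lemma 3.** *Let $e\ge0$.*

(i) *If $J(S)+e|S|\ge0$ for every Slater packet, then (11) holds for some $(\lambda_0,\mu)\ne0$. If a Slater packet exists, we can take $\lambda_0=1$.*

(ii) *If (11) holds with $\lambda_0=1$, then $J(S)+e|S|\ge0$ for every feasible packet.*

**Proof.** By (5), (6) and (10), every packet satisfies

$$\sum_i\eta_i\lambda(\tau_i)^{\mathsf T}\Delta f(\tau_i,v_i)=\lambda_0J(S)+\int_Zy_S(t-)\,d\mu(t). \tag{12}$$

For a feasible packet the integrand is nonpositive, and (ii) follows.

To prove (i), take $v\in U$ and a compact interval $I$ of regular times, and form the pair

$$\Big(\int_IK(\cdot,\tau,v)\,d\tau,\ \int_I\big[\partial q(x(T))^{\mathsf T}\Phi(T,\tau)\Delta f(\tau,v)+e\big]d\tau\Big)\in C(Z)\times R .$$

Consider the convex cone generated by all such pairs. Riemann sums with distinct nodes approximate each of its elements by $(y_S,J(S)+e|S|)$ for some packet $S$, uniformly in $t$ and for both one-sided limits. By assumption, the cone therefore misses the open cone of pairs with both components strictly negative.

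Separation gives a nonzero $(\mu,\lambda_0)\ge0$ which is nonnegative on all the generating pairs. By Fubini's theorem,

$$\int_I\big[\lambda(\tau)^{\mathsf T}\Delta f(\tau,v)+\lambda_0e\big]d\tau\ge0,$$

and (11) follows by right-continuity. If $\lambda_0=0$, then $\mu\ne0$, and (12) applied to a Slater packet contradicts (11). □

## 4. The Exact Number of Spikes

In the next two lemmas, $k\in\{1,2\}$ and the rule is of type $(r,s)$. Define

$$N^*=\begin{cases}2(r+s),&k=1,\\ 6r+3s-2,&k=2.\end{cases} \tag{13}$$

Let $\theta=[a,b]$ be one of the intervals $\theta_j$. A *block* in $\theta$ is a packet with times in $\theta$, together with a polynomial $P$ of degree less than $k$. We require that the function $P(t)+\sum\eta_i\alpha_i(t-\tau_i)_+^{k-1}$ and its left limits be nonpositive on $Z\cap\theta$, and that one of the following hold:

(a) there is one spike,

(b) there are from $2$ to $k+1$ spikes, none neutral, and $P=0$,

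(c) $k=2$, there are two spikes, neither neutral, and $P(t)=-c(t-a)$ with $c>0$.

**Lemma 4.** *Assume that a function $y$ of the form (7) and its left limits are nonpositive on $Z\cap\theta$. Then the weights of its spikes in $\theta$ can be split among finitely many blocks so that $P_0-\sum P\le0$ on $\theta$. If $P_0=0$, all the blocks can be taken with $P=0$.*

**Proof.** Each neutral spike is made a block with $P=0$.

Let $k=1$. Regard $-P_0\ge0$ as a supply dated $a$, each inward spike as a supply $-\eta_i\alpha_i$ dated $\tau_i$, and each outward spike as a demand $\eta_i\alpha_i$. For a demand at time $\tau$, let $\hat\tau=\min(Z\cap[\tau,b])$. The total demand up to $\tau$ does not exceed the total supply dated before $\hat\tau$. This follows from $y(\hat\tau-)\le0$ if $\hat\tau>\tau$, and from $y(\tau)\le0$ if $\hat\tau=\tau$.

As $\hat\tau$ is nondecreasing in $\tau$, the demands can be met in chronological order, each from supplies dated before its $\hat\tau$. A portion met by an inward spike gives a block (b). Indeed, its function can be positive only from the outward spike to a later inward one, and that closed interval has no contact points. A portion $c$ met by the initial supply gives a block (a) with $P=-c$. Unused inward weights give blocks (a) with $P=0$. Finally, $\sum P-P_0$ is the unused initial supply, which is nonnegative.

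Let $k=2$, so that $\varphi=-y\ge0$ on $\theta$. Take an outward spike, at a time $\sigma$. Let $\sigma^-$ be the last time of an inward spike before $\sigma$, or $a$ if there is none. Let $\sigma^+$ be the first such time after $\sigma$, or $b$ if there is none. Then $\varphi$ is concave on $[\sigma^-,\sigma^+]$.

Let $\Lambda$ be the hat function supported on this interval, with $\Lambda(\sigma)=1$. For $\beta>0$, the function $-\beta\Lambda$ is a block made of the spike at $\sigma$ and of those at $\sigma^\pm$ which are interior to $\theta$. Its polynomial is zero if $\sigma^->a$, and is $-\beta(t-a)/(\sigma-a)$ otherwise. Remove this block with the largest $\beta$ that leaves all weights nonnegative. The function $\varphi-\beta\Lambda$ is still concave on $[\sigma^-,\sigma^+]$, and is unchanged at the ends of this interval and outside it. Hence it is nonnegative on $\theta$.

Each step exhausts a spike, so after finitely many steps no outward spikes remain and $\varphi$ is convex. Expanding $\varphi$ about a minimum point, we write it as a nonnegative affine function plus a nonnegative combination of the functions $(t-\tau_i)_+$ and $(\tau_i-t)_+$. Each term of the combination gives a block (a), and the affine function equals $\sum P-P_0$.

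If $P_0=0$, then $\varphi$ vanishes near $a$ at every step. Thus $\sigma^->a$ always, and $a$ can serve as the minimum point, so all $P$ vanish. □

**Lemma 5.** *If there is a feasible packet $S$ with $J(S)<0$, then there is such a packet with at most $N^*$ spikes.*

**Proof.** *Step 1: a finite system of inequalities.* Call the $r$ intervals and the $s$ points *pieces*. An interval has the *test point* $a_j$ if $k=1$, and the test points $a_j,b_j$ if $k=2$. Each of the $s$ points is its own test point.

Let $\tau_1$ be the first time of $S$. We split $S$ into blocks as follows. A spike outside the intervals counts as a block by itself. In an interval containing $\tau_1$ we apply Lemma 4 to $y_S$, and there $P_0=0$. In every later interval we apply it to $y_S+\kappa$, with $\kappa>0$ small enough to preserve the hypothesis.

To each block $B$ we assign a vector $\Gamma(B)$. It has one entry for each test point $t$ of the pieces lying entirely after $\tau_1$, and the last entry $J(B)$. The entry at $t$ is $-P(t)$ if $B$ is a block in the interval containing $t$, and $y_B(t)$ otherwise. By construction, $\sum_B\Gamma(B)<0$ componentwise.

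Consider a combination $S'=\sum\beta_BB$ with $\beta_B\ge0$, in which the weights of identical spikes are added. Let $R$ be the polynomial of degree less than $k$ whose values at the test points of an interval are the corresponding entries of $\sum\beta_B\Gamma(B)$. By (7) and the definition of a block, $\bar y_{S'}\le R$ at the contact points of that interval. Hence negative entries at the test points of any piece imply $\bar y_{S'}<0$ on its part of $Z$.

*Step 2: restoring feasibility.* Let $t_0=\tau_1$, or $t_0=a_1>\tau_1$. Suppose that $S'$ has no spikes before $t_0$, that $J(S')<0$, and that its entries are negative for all pieces lying entirely after $t_0$. If $t_0$ belongs to an interval $\theta$, suppose also that the blocks of $S'$ in $\theta$ have $P=0$.

The first spike of $S'$ precedes all pieces lying entirely after $t_0$. Indeed, at the first of their test points, later blocks contribute zero and the blocks of that piece contribute $-P(a)\ge0$. So if there is no interval $\theta$, or $S'$ has no spikes in it, then $S'$ is feasible.

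Otherwise, $\bar y_{S'}\le0$ on $Z\cap\theta$. Let $\sigma_1$ be the first time of $S'$. If this spike is not neutral, there is an inward spike at a time $\sigma\in\theta$ such that $\sigma=\sigma_1$ or $[\sigma_1,\sigma]\cap Z=\emptyset$. For if the first spike is outward, then $k=1$ and $\sigma_1\notin Z$, and an inward spike must precede the next contact point. A slight increase of the weight at $\sigma$ makes $S'$ feasible and keeps $J(S')<0$.

*Step 3: the case $\tau_1>a_1$.* There are at most $d=k(r-1)+s$ test points in $\Gamma$. By Carathéodory's theorem for cones, $\sum\Gamma(B)$ is a positive combination of at most $d+1$ of the vectors $\Gamma(B)$. The corresponding packet $S'$ has at most $(k+1)(d+1)\le N^*$ spikes, and Step 2 applies with $t_0=\tau_1$.

The only unsettled situation is that of a neutral first spike in $\theta$. Such a spike forms a block by itself, so there is room for one more spike. We add the earliest inward spike of $S$, with a small weight. Since $S$ is feasible, this spike is at $\tau_1$, or else there is no contact point from $\tau_1$ up to and including its time. The resulting packet is therefore feasible.

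*Step 4: the case $\tau_1<a_1$.* Let $s_0$ of the $s$ points lie in $]\tau_1,a_1[$. Their entries and the $k$ entries of $\theta_1$ will be called *early*. The remaining $d'+1$ entries, including the cost, will be called *late*. Here $d'\le k(r-1)+s-s_0$.

Among all positive combinations with $\gamma=\sum\beta_B\Gamma(B)<0$, choose one with the least number $G$ of blocks. Its vectors are linearly independent, since otherwise one could be eliminated without changing $\gamma$. Thus $G\le s_0+k+d'+1$. Let $G_1$ of its blocks have $k+1$ spikes, and let $G_2$ have at least two spikes.

Blocks with $k+1$ spikes have zero early entries. The same is true of two-spike blocks, except for blocks (c) in $\theta_1$. For those, the only nonzero early entry is at $b_1$, and it is positive. By independence, $G_1\le d'+1$ and $G_2\le d'+k$.

Suppose both inequalities are strict. The number of spikes is then at most

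$$G+G_1\le s_0+2d'+2\quad(k=1),\qquad G+G_2+G_1\le s_0+3d'+4\quad(k=2).$$

These numbers do not exceed $N^*$, and the packet is feasible by Step 2 with $t_0=\tau_1$.

Suppose now that one of the inequalities is an equality. The vectors of the corresponding $G_1$ or $G_2$ blocks then form a basis of a coordinate subspace containing all vectors with zero early entries. Let $\gamma^0$ be obtained from $\gamma$ by setting the early entries to zero. Expand $\gamma^0=\sum\beta^0_B\Gamma(B)$ in this basis, with $\beta_B^0=0$ for the other blocks.

For $0<\nu\le1$, the coefficients $\nu\beta+(1-\nu)\beta^0$ give the negative vector $\nu\gamma+(1-\nu)\gamma^0$. If some $\beta^0_B$ were negative, then on decreasing $\nu$ from $1$ a coefficient would first vanish at some $\nu>0$. This would contradict the minimality of $G$, so $\beta^0\ge0$.

As the early entries of $\gamma^0$ vanish, blocks (c) in $\theta_1$ have zero coefficients. The blocks with $\beta^0_B>0$ thus have zero early entries, and there are at most $d'+1$ of them. They contain at most $(k+1)(d'+1)\le N^*$ spikes, none neutral and none before $a_1$, and those in $\theta_1$ have $P=0$. Step 2 with $t_0=a_1$ completes the proof. □

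**Theorem 2 (main result).** *Let $k\in\{1,2\}$, and let $u$ be an admissible control with a rule of type $(r,s)$.*

(i) *If $u$ is optimal, it satisfies $(C_{N^*})$. Moreover, $(C_{N^*})$ implies $(C_N)$ for every $N$.*

(ii) *If the rule is two-sided, $(C_{N^*})$ implies the minimum principle. If in addition a Slater packet exists, $(C_{N^*})$ is equivalent to the normal minimum principle.*

*These conclusions are sharp in the following sense.*

(iii) *For $k\in\{1,2\}$ and all $r\ge1$, $s\ge0$, there is a problem with $U=\{-1,0,1\}$ and a control, with a two-sided rule of type $(r,s)$, which satisfies $(C_{N^*-1})$ and violates $(C_{N^*})$.*

(iv) *For every $k\ge3$ and every $N$, there is a problem with $U=\{-1,0,1\}$ and a control, with a two-sided rule of type $(1,0)$, which satisfies $(C_N)$ and violates $(C_{N'})$ for some $N'>N$.*

**Proof.** Conclusion (i) follows from Theorem 1 and Lemma 5. Conclusion (ii) then follows from Lemma 3 with $e=0$. The problems required in (iii) and (iv) are constructed in Section 7. □

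In particular, let $k=1$ and suppose that a single compensation interval covers $Z$. Then two spikes suffice, whatever the structure of $Z$ and of the junctions. For $k=2$ and a single boundary arc, four spikes suffice, and three do not in general.

## 5. The Case of Order One with Nontangential Entries

Let $k=1$, let the rule be of type $(r,0)$, and let $Z=\theta_1\cup\dots\cup\theta_r$. At every *entry* $a=a_j>0$ put

$$h_a=f(x(a),u(a-))-f(x(a),u(a)),\qquad \alpha_a=\partial g(x(a))^{\mathsf T}h_a,$$

and assume $\alpha_a>0$. Nothing is assumed at the exits. Following [8], define a right-continuous function $\psi$ by $\dot\psi=-A^{\mathsf T}\psi$, $\psi(T)=\partial q(x(T))$, with jumps at the entries

$$\psi(a-)=\psi(a)-p_a\,\partial g(x(a)),\qquad p_a=\psi(a)^{\mathsf T}h_a/\alpha_a. \tag{14}$$

Put $\Delta H(t,v)=\psi(t)^{\mathsf T}\Delta f(t,v)$. For $t\in[a,b[$, where $[a,b]$ is one of the intervals, define

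$$p(t)=\sup\Big(\{p_a\}\cup\Big\{\frac{\Delta H(\tau,v)}{\alpha(\tau,v)}:\ a\le\tau\le t,\ v\in U,\ \alpha(\tau,v)<0\Big\}\Big). \tag{15}$$

The element $p_a$ is omitted if $a=0$, and $\sup\emptyset=-\infty$. The function $p$ is nondecreasing in each interval, and contains no unknown multipliers.

**Theorem 3.** *Under the above assumptions, an optimal control has the following properties:*

(i) *$\Delta H(t,v)\ge0$ for all $t\in[0,T[\,\setminus Z$ and $v\in U$,*

(ii) *for $t\in[a_j,b_j[$ we have $p(t)\le0$, and if $p(t)>-\infty$, then*

$$\Delta H(t,v)\ge p(t)\,\alpha(t,v)\quad\text{for all }v\in U. \tag{16}$$

*Conversely, suppose that (i) and (ii) hold and $p$ is finite. (Finiteness is automatic if $g(x_0)<0$.) Then $(C_N)$ holds for every $N$, and, for a two-sided rule, so does the normal minimum principle.*

**Proof.** We first show how a packet can be carried past an entry $a$ which follows all its spikes. Let $\xi=\delta x(a-)$, take $\kappa>0$, and put $\eta=(\partial g(x(a))^{\mathsf T}\xi+\kappa)/\alpha_a$. If $\eta>0$, append the spike $(a-\delta,u(a),\eta)$. If $\eta<0$, append $(a+\delta,u(a-\delta),-\eta)$. If $\eta=0$, append nothing.

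As $\delta\to0+$, the variation just after the entry and the new spike tends to $\xi-\eta h_a$. Hence $y$ tends to $-\kappa$ on the rest of the interval. If $\eta<0$, we also have $y<-\kappa$ on $[a,a+\delta[$. By (14),

$$\psi(a)^{\mathsf T}(\xi-\eta h_a)=\psi(a-)^{\mathsf T}\xi-\kappa p_a .$$

The product $\psi^{\mathsf T}\delta x$ is constant between spikes and entries, and equals $J$ at $T$. We repeat the construction at all later entries, with small $\kappa$ and $\delta$, and apply Theorem 1. This gives the following fact for an optimal control. If a packet has all its spikes before a regular time $t^*$, and meets the feasibility requirements before the first entry after $t^*$ (everywhere, if there is no such entry), then

$$\psi(t^*)^{\mathsf T}\delta x(t^*)\ge0. \tag{17}$$

A single spike outside $Z$ now gives (i), by right-continuity.

Fix $t\in[a,b[$. Each element of the set in (15) has the form $c_2/c_1$, where $c_1<0$ and $(c_1,c_2)$ is either $(\alpha(\tau,v),\Delta H(\tau,v))$ or $(-\alpha_a,-\alpha_ap_a)$. Up to an arbitrarily small error, a unit spike produces $y=c_1$ and $\psi^{\mathsf T}\delta x=c_2$ on the rest of $[a,b]$. In the first case this spike is placed just after $\tau$. In the second it is placed just before $a$, with the value $u(a)$. By (17), $c_2\ge0$, and so $p(t)\le0$.

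If $\alpha(t,v)<0$, then (16) follows from (15). Let $\alpha(t,v)\ge0$, and suppose that $\Delta H(t,v)<(c_2/c_1)\alpha(t,v)$ for one of the above pairs. Then there is an $\eta>0$ with

$$c_1+\eta\,\alpha(t,v)<0,\qquad c_2+\eta\,\Delta H(t,v)<0 .$$

Indeed, we take $\eta$ large if $\alpha(t,v)=0$, and slightly less than $-c_1/\alpha(t,v)$ otherwise. Adding a second spike with value $v$ and weight $\eta$, just after $t$ and after the first one, we contradict (17). Taking the supremum over the pairs proves (16).

For the converse, put $\lambda(t)=\psi(t)-p(t+)\partial g(x(t))$ on each $[a,b[$, and $\lambda=\psi$ elsewhere. Let $\mu$ equal $dp$ on $]a,b[$, with the atom $-p(b-)$ at $b$ and, if $a>0$, the atom $p(a+)-p_a$ at $a$. This measure is finite and nonnegative. By (4) and (9), $\partial g(x(t))$ solves the homogeneous adjoint equation on each interval. Together with (14), this shows that $\lambda$ is the function (10) with $\lambda_0=1$. Properties (i) and (ii), with right-continuity, give (11) with $e=0$. It remains to apply Lemma 3(ii) and the remark preceding that lemma. □

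Theorem 3 contains the main theorem of [8]. A verifiable control of that paper is generated on its boundary arcs by a $C^1$ feedback $w(\xi)$, with $w(\xi)\in U$ and $g_1(\xi,w(\xi))=0$ for nearby $\xi$ such that $g(\xi)\le0$. Since $\partial g\ne0$ on the boundary is assumed there, (4) follows. We use this feedback on the arcs and the trivial rule elsewhere.

Let $t_1\le t_2$ lie in one interval $[a,b[$, and let $\alpha(t_1,v_1)<0$. Then $p(t_2)$ is finite, and

$$\frac{\Delta H(t_1,v_1)}{\alpha(t_1,v_1)}\le p(t_2)\le0,\qquad \Delta H(t_2,v_2)\ge p(t_2)\,\alpha(t_2,v_2).$$

If $\Delta H(t_1,v_1)=0$ or $\alpha(t_2,v_2)=0$, these inequalities give $\Delta H(t_2,v_2)\ge0$. If $\Delta H(t_2,v_2)<0$, they give $\alpha(t_2,v_2)>0$ and

$$\frac{\Delta H(t_1,v_1)}{\alpha(t_1,v_1)}\le\frac{\Delta H(t_2,v_2)}{\alpha(t_2,v_2)}.$$

These are the three assertions of Theorem 2 in [8]. The additional information in Theorem 3 comes from the element $p_a$ in (15).

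## 6. Example 1

This example shows that the additional information is essential. Here and below, time and the running cost are treated as extra state variables, so that the problems have the form (1). Let

$$\dot z=u,\quad z(0)=-1,\quad z\le0,\quad U=\{-1,0,1\},$$

$$Q(u)=\tfrac12\int_0^2\big[u(u-1)-(t-1)^2u(u+1)\big]dt .$$

Take $u=1$ on $[0,1[$ and $u=0$ on $[1,2]$. This control is verifiable in the sense of [8], with $w=0$ on the arc. We have $p_a=0$, the adjoint of $z$ vanishes identically, and $\psi^{\mathsf T}f\equiv0$ along the trajectory. Further,

$$\Delta H(t,0)=(t-1)^2,\quad\Delta H(t,-1)=1+(t-1)^2\qquad(t<1),$$

$$\Delta H(t,-1)=1,\quad\Delta H(t,1)=-(t-1)^2\qquad(t\ge1).$$

The one-spike conditions of [8] hold. Its two-spike conditions reduce to $-1\le-(t_2-1)^2$, and hold as well. However, (15) gives $p\equiv0$, so (16) fails for $v=1$ and $t>1$. Indeed, the control equal to $0$ on $[1-\varepsilon,2-\varepsilon[$ and to $1$ elsewhere is admissible, and changes the cost by $-\varepsilon+\varepsilon^2$.

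## 7. Example 2: Sharpness of the Number of Spikes

Consider the system $z^{(k)}=u$ with $U=\{-1,0,1\}$, possibly with further states $\dot\zeta_i=\omega_i(t)z$, and with zero initial data. The function $g$ will be affine in $(z,\zeta)$, with smooth time-dependent coefficients. The cost is $\int_0^TL(t,u)\,dt$, where $L(t,0)=0$. We test $u\equiv0$ with the trivial rule. Then $\alpha(\tau,v)=v$ and $J(S)=\sum\eta_iL(\tau_i,v_i)$.

Fix $M$ pairs $(\tau_i,v_i)$ with $v_i=\pm1$ and distinct regular times, each time lying outside $Z$ or in its interior. For a vector of weights $\eta\ge0$, write $y_\eta$ for the function (6). Let $\mathcal K=\{\eta\ge0:y_\eta\le0\text{ on }Z\}$.

**Lemma 6.** *Assume that $\eta^*\in\mathcal K$ has positive components. Assume that for a finite set $E\subset Z$, the elements of $\mathcal K$ with $y_\eta=0$ on $E$ are exactly the nonnegative multiples of $\eta^*$. Assume also that for some $\eta^\circ\ge0$, the packets with weights $\eta^*+\varepsilon\eta^\circ$, $\varepsilon>0$, are feasible. Then there is a polynomial $L$ for which $u\equiv0$ satisfies $(C_{M-1})$ and violates $(C_M)$.*

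**Proof.** Put $\ell(\eta)=-\sum_{t\in E}y_\eta(t)-\gamma\sum\eta_i$. For small $\gamma>0$, $\ell$ is positive on the compact set of those $\eta\in\mathcal K$ which have unit sum and a zero component. On the other hand, $\ell(\eta^*)<0$. Choose a polynomial $L_0$ with $\ell(\eta)=\sum L_0(\tau_i)\eta_i$, and put

$$L(t,v)=v^2\Big(L_0(t)+C\prod_{i=1}^M\big[(t-\tau_i)^2+(v-v_i)^2\big]\Big),\quad C>0 .$$

The weights $\eta^*+\varepsilon\eta^\circ$ violate $(C_M)$ for small $\varepsilon$.

Suppose $(C_{M-1})$ fails for a sequence $C\to\infty$. From the violating packets remove the spikes with $v=0$, which have no effect, and normalize the total weight to one. Pass to a subsequence along which the number of spikes is constant and their times, values and weights converge.

Since $J<0$ and $C\to\infty$, each spike with a positive limit weight tends to one of the $(\tau_i,v_i)$. The limit is thus a vector $\eta\ge0$ with unit sum, a zero component, and $\ell(\eta)\le0$. By pointwise convergence, $y_\eta\le0$ on $Z\setminus\{\tau_1,\dots,\tau_M\}$, and by right-continuity on all of $Z$. This contradicts the choice of $\gamma$. □

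**Example 2a.** We prove Theorem 2(iii). Let $d=k(r-1)+s$ and $\theta_1=[3,4d+7]$. To the right of $\theta_1$, place $r-1$ further intervals and $s$ points, all disjoint, and denote their test points by $t_1,\dots,t_d$. Let $Z$ be the union of all the pieces, and let $T>\max Z$.

For $k=1$, let $B_0$ equal $-1$ on $[4,5[$, let $B_i$ equal $-1$ on $[4i+3,4i+5[$ for $i=1,\dots,d$, and let these functions vanish elsewhere. For $k=2$, put

$$B_0=(t-1)_+-2(t-2)_++2(t-4)_+-(t-5)_+,$$

$$B_i=-(t-4i-3)_++2(t-4i-4)_+-(t-4i-5)_+,\quad i=1,\dots,d .$$

Let $(\tau_i,v_i)$ and $\eta^*$ be the spikes and weights that produce $\delta z=B_0+\dots+B_d$. Their number is $2(d+1)$ for $k=1$, and $3d+4$ for $k=2$. In both cases it equals $N^*$.

Choose smooth functions with the following properties:

- $\rho\ge0$ vanishes exactly on $Z$.
- $\chi_i$ vanishes for $t\le4d+7$, satisfies $\chi_i(t_j)=\delta_{ij}$, and is a polynomial of degree less than $k$ on each later interval.
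- $\omega_i$ is supported in $\theta_1$, and $\int\omega_iB_j\,dt$ equals $1$ for $j=i-1$, $-1$ for $j=i$, and $0$ otherwise.

The last choice is possible because the $B_j$ are linearly independent on $\theta_1$. Put

$$g=z+\sum_{i=1}^d\chi_i(t)\zeta_i-\rho(t).$$

Since $\chi_i\omega_j\equiv0$, we have $g_k=v+\sum\chi_i^{(k)}\zeta_i-\rho^{(k)}$. Hence the trivial rule is of type $(r,s)$. Moreover, $y=\delta z$ on $\theta_1$, and $y(t_i)=\delta z(t_i)+\int\omega_i\,\delta z\,dt$. In particular, $\eta^*\in\mathcal K$.

Let $E$ consist of $t_1,\dots,t_d$, of $k$ points from each interval $]4i+5,4i+7[$, $i=0,\dots,d$, and, if $k=2$, of the point $3$. If $y_\eta=0$ on $E$, then $\delta z$ vanishes on these intervals, and it follows that $\delta z=\sum\beta_iB_i$. For the four spikes of $B_0$ when $k=2$, the equality $\delta z(3)=0$ fixes the ratio of the first two weights, and the vanishing after $t=5$ fixes the other two. Finally, $0=y(t_i)=\beta_{i-1}-\beta_i$, so $\eta$ is a multiple of $\eta^*$.

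To obtain $\eta^\circ$, take the earliest inward spike with unit weight, and add the weights of $\sum_{i\ge1}\beta_iB_i$. Let the positive numbers $\beta_i$ increase so fast that all $y(t_i)$ are negative. Then $\eta^*+\varepsilon\eta^\circ$ is feasible, and Lemma 6 applies with $M=N^*$.

**Example 2b.** We prove Theorem 2(iv). Let $k\ge3$ and $g=z$. Then $Z=[0,T]$, and the trivial rule is of type $(1,0)$. Put $\nu=k-1\ge2$. The function

$$R(\sigma)=1-2^{1-\nu}\sigma_+^\nu+(\sigma-1)_+^\nu$$

decreases on $[0,2]$, vanishes at $2$, and increases afterwards.

We construct $\varphi=-y$ inductively, starting with one inward spike, $\varphi=(t-1)_+^\nu$. Suppose that $\varphi\ge0$ up to a time $\tau$, that $\varphi(\tau)>0$, and that $\tau$ is later than all spikes and zeros chosen so far. Add an outward spike at $\tau$ and an inward one at $\tau+h$. In the variable $\sigma=(t-\tau)/h$, the new function divided by $\varphi(\tau)$ is to be

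$$\frac{\varphi(\tau+h\sigma)}{\varphi(\tau)}-2^{1-\nu}\sigma_+^\nu+c\,(\sigma-1)_+^\nu .$$

Let $c$ be the least number for which this expression is nonnegative on $[0,3]$. As $h\to0$, the first term tends uniformly to $1$. Comparison with $R$ shows that $c\to1$, and that the expression has zeros in $[0,3]$, all tending to $2$.

For small $h$, we thus have $c>0$ and a zero of the new $\varphi$ in $]\tau+h,\tau+3h[$. We put this zero into $E$. On that interval $\varphi$ is a nonzero nonnegative polynomial, so the next $\tau$ can be chosen just to the right of the zero.

After $N$ steps we stop, taking $T$ slightly larger than the last zero. We obtain $M=2N+1$ spikes with positive weights $\eta^*\in\mathcal K$.

Let $\eta\in\mathcal K$ and $y_\eta=0$ on $E$. As $y_\eta$ is nonpositive and of class $C^1$, its derivative also vanishes on $E$. At each $t\in E$, this gives two linear equations for the weights of the two latest spikes, at times $\tau<\tau'$. Up to a nonzero factor, their determinant is

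$$(t-\tau)^{\nu-1}(t-\tau')^{\nu-1}(\tau'-\tau)\neq0 .$$

Hence $\eta$ is determined linearly by its first component, and is a multiple of $\eta^*$. Lemma 6, with $\eta^\circ=(1,0,\dots,0)$, gives a problem in which $(C_{2N})$ holds and $(C_{2N+1})$ fails.

## 8. The Case without Compensation

We now use the trivial rule, and allow any order $k$ and any contact set. Example 3 will show that no fixed number of spikes is then sufficient, even for $k=1$. The loss can nevertheless be estimated.

**Theorem 4.** *Assume that $U$ is bounded, and let $\kappa_0>0$ satisfy (8). Assume that there is a packet $S^\circ$ with $N^\circ$ spikes such that $\bar y_{S^\circ}\le-c^\circ<0$ on $Z$. Let $M\ge1$ be an integer. If $(C_N)$ holds with $N=(2n+3)M+N^\circ$, then (11) holds for some $\mu$, with $\lambda_0=1$ and*

$$e=\frac{4\kappa_0T^{k-1}\,|J(S^\circ)|}{c^\circ M^k}. \tag{18}$$

*For every $k$, the exponent $k$ in (18) cannot be increased.*

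**Proof.** By Lemma 3(i), it suffices to show that $J(S)\ge-e$ for every Slater packet with $|S|=1$. A small shift of the times preserves the Slater property and changes $J$ arbitrarily little. We may therefore assume that $S$ and $S^\circ$ have no common times.

Fewer than $M$ spikes of $S$ have weights greater than $1/M$. We leave them unchanged and call the other spikes light. Cut $[0,T]$ at the multiples of $T/M$. Cut it also just after each light spike at which the accumulated light weight reaches or passes a new multiple of $1/M$. This produces at most $2M$ cells, each of length at most $T/M$ and of light weight at most $2/M$.

In each cell, apply Carathéodory's theorem for cones to the vectors $(\Phi(T,\tau_i)\Delta f(\tau_i,v_i),1)\in R^{n+1}$ of the light spikes. It allows us to retain at most $n+1$ of them, with new weights, without changing the weighted sum of these vectors.

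The resulting packet $S'$ has at most $(2n+3)M$ spikes, and $J(S')=J(S)$. The replacement in a cell does not change $\delta x$ before or after that cell. Hence, by (8), for both one-sided limits,

$$|y_{S'}-y_S|\le2\cdot\frac2M\cdot\kappa_0\Big(\frac TM\Big)^{k-1}=:\delta .$$

It follows that $S'+(\delta/c^\circ)S^\circ$ is a Slater packet with at most $N$ spikes. Condition $(C_N)$ gives $J(S)\ge-(\delta/c^\circ)J(S^\circ)\ge-e$. The sharpness of the exponent is shown in the next section. □

## 9. Example 3: Sharpness of the Rate

Let $k\ge1$, $T=3$, $0<\gamma\le1$, and $U=\{(0,0),(-1,0),(0,1)\}$. With zero initial data, consider

$$z^{(k)}=\zeta+u_1,\qquad\dot\zeta=u_2,\qquad g=z-(1-t)_+^{k+2},$$

$$Q(u)=-\int_0^3\big[(t-1)_+^2\,z+\gamma(1-t)_+^2\,u_2\big]dt .$$

For $u\equiv0$ we have $Z=[1,3]$ and $y=\delta z$. The single spike $(\frac12,(-1,0),1)$ is a Slater packet. With this choice of $S^\circ$, the constants in (18) do not depend on $\gamma$.

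Take a feasible packet $S$ with at most $N$ spikes. Let $W$ be the total weight of its spikes with value $(0,1)$ before time $1$. Since $y\le0$ on $Z$,

$$J(S)\ge\int_2^3|y|\,dt-\gamma W .$$

The spikes divide $[2,3]$ into at most $N+1$ intervals, of lengths $l_i$. On each of them $y$ is a polynomial with a constant derivative $y^{(k)}\ge W$. Let $c_k\in\,]0,1]$ be the minimum of $\int_0^1|P|\,dt$ over the polynomials with $P^{(k)}\equiv1$. By scaling and convexity,

$$\int_2^3|y|\,dt\ge c_kW\sum l_i^{k+1}\ge c_kW(N+1)^{-k}.$$

Thus $(C_N)$ holds for $\gamma=c_k(N+1)^{-k}$.

Suppose now that (11) holds with $\lambda_0=1$ and a defect $e$. Combine the spike $(\tau,(0,1),1)$, $0<\tau<1$, with spikes of value $(-1,0)$ spread with unit density over $]\tau,3[$. This combination has $y\equiv0$, total weight $4-\tau$, and $J=-\gamma(1-\tau)^2$. Adding and integrating the corresponding inequalities (11), and using (12), we get

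$$-\gamma(1-\tau)^2\ge-(4-\tau)e .$$

Letting $\tau\to0$ gives $e\ge\gamma/4=\frac14c_k(N+1)^{-k}$, which proves the sharpness in Theorem 4. By Theorem 1 and Lemma 3, the control $u\equiv0$ is not optimal, although it satisfies $(C_N)$.

## 10. Connections with Some Classical Results

The minimum principle of Section 3 is the one found in [1,2,4], and the separation argument of Lemma 3 is classical. Wherever the normal principle is known to hold, the necessity of $(C_N)$ for a two-sided rule follows from it. The contribution of Theorems 2 and 4 lies in the converse direction. They show how many spikes recover the principle, exactly or approximately, and they show that the answers cannot be improved. We are not aware of earlier results of this kind for pathwise constraints.

The conditions $(C_N)$ also remain meaningful when $g(x_0)=0$. In that case the classical principle is satisfied trivially, by $\lambda_0=0$ and an atom at $t=0$. The nondegenerate principles [5,6] exclude this by controllability assumptions, which Theorem 1 and Theorem 2(i) do not need.

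The use of a feedback between the spikes, the adjoint function with the jump (14), and the idea of coordinated spikes come from [8]. In terms of multipliers, the element $p_a$ in (15) expresses the nonnegativity of the atom of $\mu$ at an entry. This sign condition is known from the work of Maurer [9], and Dmitruk and Samylovskiy [10] derived it by direct variations in a regular setting. Theorem 3 puts it in a form free of unknown multipliers, valid for arbitrary $U$. It also shows that, when $p$ is finite, no further spike condition is missing.

Suppose that $Z=[0,T]$ and (4) holds throughout. Then (11) asks for a function lying between two given bounds, which is monotone for $k=1$ and convex for $k=2$. In this special case Lemma 4 is a dual counterpart of the separation theorems for monotone functions [11] and convex functions [12]. The removal of hat functions in its proof is familiar from the theory of mean-preserving spreads [13]. Related interpolation problems for convex functions of higher order are studied in [14]. The first reduction in Lemma 5 is the basic-solution argument of linear programs with linking constraints [15]; Step 4 refines it to reach the exact number (13).

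Finally, all our conditions are of first order, and they are not sufficient for optimality. Terminal equality constraints and several simultaneous state constraints are not treated.
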